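\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsthm,amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Nbr}{\mathcal{N}_{[\,]}}
\newcommand{\Hol}{\mathrm{H\ddot{o}l}}
\newcommand{\Hs}{\overline{\Hol}^\beta_L(\Omega,\mu)}
\newcommand{\Hw}{\widetilde{\Hol}^\beta_L(\Omega,\mu)}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\one}{\boldsymbol{1}}

\title{\bf A simple proof of optimal learning\\ with average H\"older smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{HKK23} proved that functions which are H\"older on average, with respect to an unknown distribution on a metric space, can be learned in polynomial time at a nearly minimax rate. Their proof combines bracketing entropy, concentration of empirical slopes, outlier removal and a slope-minimizing extension. We prove the theorem with one union bound and one integration, by showing that the nearest neighbor rule attains the rate. The rule needs no knowledge of the smoothness parameters, and the resulting bound has no extra logarithmic factors. We also give short proofs of the accompanying results on bracketing entropy, uniform convergence, agnostic learning and the minimax lower bound.
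\end{abstract}

\section{Introduction}

How many examples does it take to learn a function that is steep only where the data rarely falls? The H\"older constant gives a poor answer, since it records the largest slope regardless of where that slope occurs. \citet{AGK24} therefore assigned a slope to each point and averaged it under the data distribution $\mu$. The sample complexity of the resulting classes was found, up to logarithms, by \citet{HKK23}, henceforth HKK. Their main learning theorem says that a target with average $\beta$-slope at most $L$ can be learned to $L_1$ error $\eps$, with confidence $1-\delta$ and in polynomial time, from
\begin{equation}\label{eq:hkk}
\widetilde O\left(\frac{\Ncal_\Omega\Big(\big(\frac{\eps}{256L\log(1/\eps)}\big)^{1/\beta}\Big)+\log(1/\delta)}{\eps}\right)
\end{equation}
noiseless examples. Here $\Ncal_\Omega$ is the covering number of the instance space.

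The class depends on $\mu$, so the learner cannot search it. HKK meet this difficulty by constructing a hypothesis that nearly fits the sample, proving that it is likely to be smooth on average, and appealing to uniform convergence.

All three steps can be skipped. The slope of the target at a test point $x$ is a supremum over \emph{all} other points. It therefore controls the error of copying the label of the example nearest to $x$, however steep the target is at that example. Integrating over $x$ produces precisely the average slope. One only has to know that most test points have an example nearby, and this fact does not involve the target.

\paragraph{Our contributions.}
Theorems are numbered as their counterparts in the arXiv version of HKK.
\begin{itemize}[leftmargin=*]
\item \textbf{Realizable learning (Theorem~\ref{thm:real}, the main result).}
The nearest neighbor rule learns from $\frac2\eps\big(\Ncal_\Omega((\eps/4L)^{1/\beta})+\log(1/\delta)\big)$ examples. The entire proof is in Section~\ref{proof:real}, and it uses none of the other theorems.

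\item \textbf{Bracketing and uniform convergence (Theorems~\ref{thm:bracket} and~\ref{thm:uc}).}
These are no longer needed for learning. We recover them by enclosing the range of a function on each cell in a short interval and integrating the length of that interval.

\item \textbf{Agnostic learning (Theorem~\ref{thm:agn}).}
Taking medians over Voronoi cells attains the agnostic guarantee of HKK, in quadratic time and without extra logarithms.

\item \textbf{Lower bound (Theorem~\ref{thm:lower}).}
We carry out HKK's construction with explicit targets. When covering numbers grow polynomially, the two realizable bounds match up to a constant.
\end{itemize}

\subsection{Related work.}

The only earlier proof of (\ref{eq:hkk}) that we know of is that of HKK. It uses their bracketing bound, a Bernstein-type uniform convergence bound, a tail bound for the empirical average slope, and the pointwise minimal slope extension. It also transfers smoothness from a pruned sample to $\mu$, with the help of two lemmas of \citet{AGK24}. The efficient agnostic learner of \citet{HKK24} adds a linear program to this machinery. Our proof of Theorem~\ref{thm:real} uses none of it.

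The tools we use instead are classical. The analysis of the nearest neighbor rule goes back to \citet{CH67}, and \citet{KP95} obtained rates in terms of covering numbers. Splitting the error according to whether the cell of the test point contains an example is the textbook argument under a worst-case Lipschitz condition \citep[Chapter~19]{SSBD14}. See \citet{UB13} for classification under probabilistic Lipschitzness, and \citet[Section~6.1]{Liu26} for Lipschitz operators. The mass lying far from a sample was studied by \citet{BK12} and by \citet{Mau22}, who also derives learning bounds from it under worst-case smoothness. Our Lemma~\ref{lem:miss} bounds this mass by the Occam argument of \citet{BEHW87}. What we add is the observation that the textbook argument needs the slope only at the test point, and hence gives the optimal rate under average smoothness.

Among the other results, the overlapping dyadic intervals in Theorem~\ref{thm:bracket} and the route to Theorem~\ref{thm:uc} come from HKK. The loss brackets in the latter are those of \citet{HKK24}. Labeling the Voronoi cells of a net by a majority vote or a medoid appears in \citet{KSW17} and \citet{CK22}. The hard distribution in Theorem~\ref{thm:lower} is HKK's, and follows the pattern of \citet{EHKV89}.

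\section{Preliminaries}

\paragraph{Setting.}
Let $(\Omega,\rho)$ be a metric space, and let $\Dcal$ be a Borel distribution on $\Omega\times[0,1]$ whose first marginal is $\mu$. For a Borel function $f:\Omega\to[0,1]$ and a sample $S=(X_i,Y_i)_{i=1}^n\sim\Dcal^n$, write
\[
L_\Dcal(f):=\E_{(X,Y)\sim\Dcal}|f(X)-Y|~,\qquad L_S(f):=\frac1n\sum_{i=1}^n|f(X_i)-Y_i|~.
\]
We call $\Dcal$ \emph{realizable} by a class if $L_\Dcal(f^*)=0$ for some member $f^*$. Throughout, $\beta\in(0,1]$, $L>0$ and $\eps,\delta\in(0,1)$, and $\log$ is the natural logarithm. Running times count a distance evaluation as one step.

\paragraph{Metric notions.}
The \emph{covering number} $\Ncal_\Omega(r)$ is the least number of closed balls of radius $r$ whose union is $\Omega$. In each upper bound we assume that the covering number involved is finite, as otherwise there is nothing to prove. We write $\rho(x,A)$ for the distance from $x$ to a set $A$, and $\rho(x,S):=\min_i\rho(x,X_i)$. Ties between nearest neighbors go to the smallest index.

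\paragraph{Bracketing.}
An \emph{$\eps$-bracket} is a pair of Borel functions $l\le u$ from $\Omega$ to $[0,1]$ with $\int(u-l)\,d\mu\le\eps$. It \emph{contains} $f$ if $l\le f\le u$ everywhere. The least number of $\eps$-brackets needed to contain every member of $\mathcal F$ is denoted $\Nbr(\mathcal F,L_1(\mu),\eps)$.

\subsection{Average smoothness.}

The \emph{$\beta$-slope} of $f$ at $x$ is $\Lambda^\beta_f(x):=\sup_{y\ne x}|f(x)-f(y)|/\rho(x,y)^\beta\in[0,\infty]$.\footnote{This is a Borel function of $x$. It equals $G(x,f(x))$, where $G(x,a):=\sup_{y\neq x}|a-f(y)|/\rho(x,y)^\beta$ is lower semicontinuous.}
The strong and weak average-H\"older classes are
\begin{align*}
\Hs&:=\Big\{f:\Omega\to[0,1]~:~\textstyle\int\Lambda_f^\beta\,d\mu\le L\Big\}~,\\
\Hw&:=\Big\{f:\Omega\to[0,1]~:~\mu(\Lambda_f^\beta\ge t)\le L/t\text{ for all }t>0\Big\}~.
\end{align*}
Markov's inequality places the first inside the second. Our upper bounds use the slope only through the following restatement of its definition: for every $s>0$,
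\begin{equation}\label{eq:slope}
\rho(x,y)\le s\quad\Longrightarrow\quad|f(x)-f(y)|\le s^\beta\Lambda_f^\beta(x)~.
\end{equation}

\section{Generalization bounds}

We begin with the two results that concern the class as a whole. A reader interested only in learning may skip this section.

\begin{theorem}\label{thm:bracket}
For every Borel probability measure $\mu$ on $\Omega$,
\[
\log\Nbr(\Hw,L_1(\mu),\eps)\le
\Ncal_\Omega\left(\Big(\frac{\eps}{32L\log(2/\eps)}\Big)^{1/\beta}\right)\log\frac{16}{\eps}~.
\]
In particular, the bound holds for the subclass $\Hs$.
\end{theorem}

The proof, in Section~\ref{proof:bracket}, rests on the fact that the slope at \emph{any} point of a cell bounds the oscillation on that cell. The width of a bracket can thus be compared with the slope pointwise. A union bound over brackets then gives uniform convergence (Section~\ref{proof:uc}).

\begin{theorem}\label{thm:uc}
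Let $\Dcal$ be any distribution, realizable or not, and let
\[
n\ge\frac{202}{\eps}\left(\Ncal_\Omega\left(\Big(\frac{\eps}{64L\log(4/\eps)}\Big)^{1/\beta}\right)\log\frac{32}\eps+\log\frac1\delta\right).
\]
With probability at least $1-\delta$, every $f\in\Hw$ satisfies $L_\Dcal(f)\le1.01L_S(f)+\eps$.
\end{theorem}

\begin{remark}[Comparison]
In place of $32\log(2/\eps)$, $16/\eps$ and $64\log(4/\eps)$, HKK have $128\log(1/\eps)$, $16\log_2(1/\eps)/\eps$ and $256\log(1/\eps)$. Our bounds thus imply theirs for all $\eps\le1/2$. This includes the range they treat: their entropy bound is proved for $\eps<1/4$, and it turns negative as $\eps\to1$.
\end{remark}

\section{Realizable learning algorithm}

The \emph{nearest neighbor rule} returns the function $f_S(x):=Y_i$, where $X_i$ is the sample point closest to $x$. It has no parameters and no training phase, and each prediction takes $O(n)$ time.

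\begin{theorem}[Main theorem]\label{thm:real}
Let $\Dcal$ be realizable by $\Hs$, and let
\[
n\ge\frac2\eps\left(\Ncal_\Omega\left(\Big(\frac{\eps}{4L}\Big)^{1/\beta}\right)+\log\frac1\delta\right).
\]
Then $L_\Dcal(f_S)\le\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}[Comparison]\label{rem:compare}
For $\eps\le1/2$ our radius is larger than the one in (\ref{eq:hkk}), so our covering number is no larger. For $\eps\ge1/2$ the constant hypothesis $1/2$ has risk at most $\eps$ without any data. Hence Theorem~3 of HKK follows for all values of the parameters.
\end{remark}

The proof is in Section~\ref{proof:real}. Points far from the sample have total mass at most $\eps/2$, and by (\ref{eq:slope}) the remaining points contribute at most $\eps/2$ to the risk. One more line extends the result to the weak class (Remark~\ref{rem:weak}).

\section{Agnostic learning algorithm}

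When labels are noisy, we replace the single copied label by a median. Put $r:=(\eps/16L)^{1/\beta}$, and take two disjoint blocks $S_1,S_2$ of $\lfloor n/2\rfloor$ examples each.
\begin{enumerate}
\item Greedily select a maximal set $A$ of points of $S_1$ whose pairwise distances exceed $2r$. Let $\pi(x)$ be the point of $A$ nearest to $x$.
\item On each cell $\pi^{-1}(a)$, predict a median of the labels of the examples of $S_2$ in that cell, or $0$ if there are none.
\end{enumerate}
Training takes $O(n^2)$ time, and each prediction takes $O(n)$ time.

\begin{theorem}\label{thm:agn}
Let $\Dcal$ be any distribution, and let
\[
n\ge\frac{17}{\eps^2}\left(\Ncal_\Omega\left(\Big(\frac{\eps}{16L}\Big)^{1/\beta}\right)+\log\frac3\delta\right).
\]
With probability at least $1-\delta$, the output $f$ satisfies $L_\Dcal(f)\le\inf_{f^*\in\Hs}L_\Dcal(f^*)+\eps$.
\end{theorem}

As in Remark~\ref{rem:compare}, this implies Theorem~4 of HKK and its polynomial-time version in \citet{HKK24}. Both have $640L\log(1/\eps)$ in place of $16L$, along with further logarithmic factors. In the proof (Section~\ref{proof:agn}), the argument of Theorem~\ref{thm:real} shows that every competitor $f^*$ is close to $f^*\circ\pi$. It then remains to learn one constant per cell.

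\section{Lower bound}

The next theorem shows that only the constants in the covering term of Theorem~\ref{thm:real} can be improved.

\begin{theorem}\label{thm:lower}
Let $\Omega$ be totally bounded, $L\ge8/\diam(\Omega)^\beta$ and $\eps\le1/5$. There is a distribution $\mu$ with the following property. For every learner, possibly randomized, that uses
\[
n\le\frac1{50\eps}\,\Ncal_\Omega\left(\Big(\frac{8\eps}{L}\Big)^{1/\beta}\right)
\]
noiseless examples, some target in $\Hs$ makes its risk exceed $\eps$ with probability at least $1/4$.
\end{theorem}

\begin{remark}[Comparison]
The statement printed in HKK has the radius $(\eps/L)^{1/\beta}$ and the hypothesis $L\ge8/\diam(\Omega)$. Their proof obtains risk $\eps/8$ and then rescales $\eps$, and its slope estimate calls for $\diam(\Omega)^\beta$. We make both adjustments explicit. Some upper limit on $\eps$ is needed, by Remark~\ref{rem:compare}.
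\end{remark}

\begin{corollary}[Typical case]
Suppose that $\Ncal_\Omega(t)\asymp t^{-d}$ for $0<t\le\diam(\Omega)$, and fix $\delta<1/4$. For $L$ and $\eps$ as in Theorem~\ref{thm:lower}, the realizable sample complexity is $\Theta\big(L^{d/\beta}/\eps^{(d+\beta)/\beta}\big)$, and the nearest neighbor rule attains it.
\end{corollary}

The corollary is immediate from Theorems~\ref{thm:real} and~\ref{thm:lower}. The proof of the latter, in Section~\ref{proof:lower}, places independent random bits on a separated set of mass $5\eps$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:bracket}}\label{proof:bracket}

Define $r$ by $r^\beta=\eps/(32L\log(2/\eps))$. Partition $\Omega$ into at most $m:=\Ncal_\Omega(r)$ Borel cells of diameter at most $2r$.

Choose the integer $J$ with $\eps/4<2^{-J}\le\eps/2$. For $0\le j\le J$, an \emph{interval of level $j$} is a closed subinterval of $[0,1]$ of length $2^{-j}$ whose endpoints are multiples of $2^{-j-1}$. All levels together have fewer than $2^{J+2}<16/\eps$ intervals. Consecutive intervals of level $j$ overlap by half, so every subset of $[0,1]$ of diameter at most $2^{-j-1}$ lies in one of them.

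Given $f\in\Hw$, define $l$ and $u$ on each cell $C$ to be the endpoints of a shortest such interval containing $f(C)$. At most $(16/\eps)^m$ pairs $(l,u)$ arise in this way. It remains to show that $w:=u-l$ has integral at most $\eps$.

Suppose that $x\in C$ and $w(x)>\eps/2$. Then the next level exists, and none of its intervals contains $f(C)$. Together with (\ref{eq:slope}), this gives
\[
w(x)/4<\diam f(C)\le2(2r)^\beta\Lambda_f^\beta(x)\le4r^\beta\Lambda^\beta_f(x)~.
\]
Hence $\mu(w>t)\le16r^\beta L/t$ for every $t\ge\eps/2$, and
\[
\int w\,d\mu=\int_0^1\mu(w>t)\,dt\le\frac\eps2+16r^\beta L\log\frac2\eps=\eps~.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:uc}}\label{proof:uc}

Write $P$ for expectation under $\Dcal$ and $P_n$ for the sample average. Take the $\eps/2$-brackets provided by Theorem~\ref{thm:bracket}. For each of them, let $g(x,y)\in[0,1]$ be the distance from $y$ to the interval $[l(x),u(x)]$. Every $f$ in the bracket satisfies $g(x,y)\le|f(x)-y|\le g(x,y)+u(x)-l(x)$, so
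\[
L_\Dcal(f)-1.01L_S(f)\le Pg-1.01P_ng+\eps/2~.
\]
By convexity, $e^{-z/100}\le1-(1-e^{-1/100})z\le1-z/101$ for $z\in[0,1]$. Independence then gives $\E e^{-nP_ng/100}\le e^{-nPg/101}$, and Markov's inequality yields
\[
\Pr\big[Pg-1.01P_ng>\eps/2\big]=\Pr\Big[e^{n(Pg/101-P_ng/100)}>e^{n\eps/202}\Big]\le e^{-n\eps/202}~.
\]
By the choice of $n$, these probabilities sum over the brackets to at most $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:real}}\label{proof:real}

\begin{lemma}\label{lem:miss}
For all $r,\eta>0$, the set $M:=\{x:\rho(x,S)>2r\}$ satisfies $\Pr[\mu(M)>\eta]\le2^{\Ncal_\Omega(r)}e^{-n\eta}$.
\end{lemma}

\begin{proof}
Fix a cover of $\Omega$ by $m=\Ncal_\Omega(r)$ balls of radius $r$. A ball that meets $M$ contains no sample point. So if $\mu(M)>\eta$, the sample misses some union of these balls that has mass greater than $\eta$. There are at most $2^m$ such unions, and each is missed with probability at most $e^{-n\eta}$.
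\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Apply the lemma with $r=(\eps/4L)^{1/\beta}$ and $\eta=\eps/2$. By the choice of $n$, we have $\mu(M)\le\eps/2$ with probability at least $1-\delta$.

Let $f^*\in\Hs$ have zero risk, so that almost surely $Y_i=f^*(X_i)$ for all $i$. If $x\notin M$, then $f_S(x)=f^*(X_i)$ for some $X_i$ within distance $2r$ of $x$. By (\ref{eq:slope}),
\[
|f_S(x)-f^*(x)|\le(2r)^\beta\Lambda_{f^*}^\beta(x)\le2r^\beta\Lambda_{f^*}^\beta(x)~.
\]
On $M$ the error is at most $1$. Therefore
\[
L_\Dcal(f_S)=\int|f_S-f^*|\,d\mu\le\mu(M)+2r^\beta\int\Lambda_{f^*}^\beta\,d\mu\le\frac\eps2+2r^\beta L=\eps~.\qedhere
\]
\end{proof}

\begin{remark}[Weak class]\label{rem:weak}
Theorem~\ref{thm:real} also holds for $\Hw$, with $4L$ replaced by $8L\log(4/\eps)$. For the corresponding $r$, the points outside $M$ contribute at most
\[
\int\min\{1,2r^\beta\Lambda^\beta_{f^*}\}\,d\mu\le\frac\eps4+\int_{\eps/4}^1\frac{2r^\beta L}{t}\,dt=\frac\eps2~.
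\]
\end{remark}

\subsection{Proof of Theorem~\ref{thm:agn}}\label{proof:agn}

Put $m:=\Ncal_\Omega(r)$ and $k:=\lfloor n/2\rfloor$, so that $k\ge8(m+\log(3/\delta))/\eps^2$. A ball of radius $r$ contains at most one point of $A$, hence $|A|\le m$. Let $\mathcal G$ be the class of $[0,1]$-valued functions that are constant on each cell $\pi^{-1}(a)$. A median minimizes the sum of absolute deviations, so the output $f$ minimizes $L_{S_2}$ over $\mathcal G$.

\paragraph{Approximation.}
By Lemma~\ref{lem:miss}, the points farther than $2r$ from $S_1$ have mass at most $\eps/4$, except with probability $2^me^{-k\eps/4}$. Every other point $x$ has $\rho(x,\pi(x))\le4r$, by the maximality of $A$. On this event, (\ref{eq:slope}) shows that for all $f^*\in\Hs$ the function $f^*\circ\pi\in\mathcal G$ satisfies
\begin{equation}\label{eq:approx}
L_\Dcal(f^*\circ\pi)-L_\Dcal(f^*)\le\int|f^*\circ\pi-f^*|\,d\mu\le\frac\eps4+(4r)^\beta L\le\frac\eps2~.
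\end{equation}

\paragraph{Estimation.}
Condition on $S_1$, which fixes $\mathcal G$. For $t\in[0,1]$, consider the losses $|h(x)-\one[y>t]|$, where $h$ ranges over the at most $2^m$ members of $\mathcal G$ with values in $\{0,1\}$. Let $Z_t$ be the largest absolute difference between the mean of such a loss under $\Dcal$ and its average over $S_2$. Since $|a-y|=\int_0^1|\one[a>t]-\one[y>t]|\,dt$ for $a,y\in[0,1]$, we have
\[
\sup_{g\in\mathcal G}|L_\Dcal(g)-L_{S_2}(g)|\le Z:=\int_0^1Z_t\,dt~.
\]
Hoeffding's lemma \citep{Hoe63} states that $\E e^{s(W-\E W)}\le e^{s^2/8}$ for every $[0,1]$-valued random variable $W$ and every real $s$. Summing over $h$ and both signs gives $\E e^{\lambda Z_t}\le2^{m+1}e^{\lambda^2/(8k)}$ for $\lambda>0$. By Jensen's inequality, $\E e^{\lambda Z}\le\int_0^1\E e^{\lambda Z_t}dt$ obeys the same bound. Markov's inequality with $\lambda=k\eps$ now yields $\Pr[Z>\eps/4]\le2^{m+1}e^{-k\eps^2/8}$.

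\medskip
The two failure probabilities sum to at most $3\cdot2^me^{-k\eps^2/8}\le\delta$. When neither failure occurs, the minimality of $f$ and (\ref{eq:approx}) give
\[
L_\Dcal(f)\le L_\Dcal(f^*\circ\pi)+2Z\le L_\Dcal(f^*)+\eps\qquad\text{for all }f^*\in\Hs~.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}

Define $r\le R$ by $r^\beta=8\eps/L$ and $R^\beta=8/(3L)$. Let $V\subset\Omega$ be a maximal set whose pairwise distances exceed $r$. It is finite, and the $r$-balls around its points cover $\Omega$, so $|V|\ge\Ncal_\Omega(r)$. Since $(2R)^\beta<8/L\le\diam(\Omega)^\beta$, some two points of $\Omega$ are more than $2R$ apart. Every point of $V$ is at distance at least $R$ from one of them. So one of the two, say $x_0$, is at distance at least $R$ from a set $K\subset V$ with $|K|\ge\Ncal_\Omega(r)/2$. Let $\mu$ spread mass $5\eps$ uniformly over $K$ and put the rest on $x_0$.

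For $T\subset K$ define
\[
f_T(x):=\max\{0,\,1-\rho(x,T)^\beta/r^\beta\}~,\qquad f_\emptyset:=0~.
\]
On $K\cup\{x_0\}$ this is the indicator of $T$. For nonempty $T$, subadditivity of $s\mapsto s^\beta$ gives $|\rho(x,T)^\beta-\rho(y,T)^\beta|\le\rho(x,y)^\beta$. Thus the slope of $f_T$ is at most $r^{-\beta}$ everywhere. At $x_0$ it is at most $R^{-\beta}$, because $r\le R$ implies
\[
\rho(x_0,y)^\beta\ge\max\{0,\,R^\beta-\rho(y,T)^\beta\}\ge R^\beta f_T(y)\qquad\text{for all }y\in\Omega~.
\]
The average slope is therefore at most $5\eps r^{-\beta}+R^{-\beta}=5L/8+3L/8=L$, so $f_T\in\Hs$.

Draw $T$ uniformly among the subsets of $K$, and label the sample by $f_T$. Let $f:\Omega\to[0,1]$ be the learner's output, and put $W:=\int_K|f-f_T|\,d\mu\in[0,5\eps]$. Each $x\in K$ is absent from the sample with probability at least $1-5\eps n/|K|\ge4/5$. Given that it is absent, $f_T(x)$ is a fair bit independent of $f(x)$, and the expected error at $x$ is $1/2$. Hence
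\[
2\eps=5\eps\cdot\tfrac45\cdot\tfrac12\le\E W\le\eps+4\eps\Pr[W>\eps]~.
\]
So $\Pr[W>\eps]\ge1/4$ on average over $T$, and therefore for some fixed $T$. The risk is at least $W$, which completes the proof. \qed

\section{Discussion}

An average-smooth target can be learned without estimating its smoothness and without producing a smooth hypothesis. Indeed, $f_S$ may have infinite average slope. The learning theorems of HKK place no restriction on the hypothesis, although their realizable construction also gives it average slope $\widetilde O(L)$.

If a smooth hypothesis is wanted, their extension theorem is the only further ingredient required. From the values of $f^*$ on a finite set, it computes an extension $h:\Omega\to[0,1]$ with $\Lambda^\beta_h\le\Lambda^\beta_{f^*}$ everywhere \citep[Appendix~A]{HKK23}. Apply it to the whole sample. Then $h\in\Hs$, and $|h(x)-f^*(x)|\le2(2r)^\beta\Lambda^\beta_{f^*}(x)$ for $x\notin M$. The proof of Theorem~\ref{thm:real} thus gives $L_\Dcal(h)\le3\eps/2$, with no pruning and no increase in $L$. None of Theorems~\ref{thm:bracket}--\ref{thm:lower} depends on this observation.

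We have not addressed the agnostic minimax rate, which HKK left open. Up to constants in the radius, Theorems~\ref{thm:agn} and~\ref{thm:lower} still differ by a factor of order $1/\eps$.

\end{document}
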